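# SAMPLING BEYOND THE LOW-DISCREPANCY RATE FOR BEHAVIOR DISCRIMINATION WITH CROSSING BOUNDARIES

Claude

*Autonomous unpublished manuscript*

In behavior discrimination, the boundary between two behaviors of a system is modeled as the zero set of a polynomial and inferred from yes/no evaluations. For $m$ points chosen in advance, the guarantee of Dinh, Rundell and Buzzard is at best an error of order $(\log m)/m$. We study how much of this logarithm can be removed.

We construct an explicit deterministic scheme with which their estimator has error $O(\log m/(m\sqrt{\log\log m}))$. This holds for each fixed boundary that is identifiable in the model and whose only singularities are transversal crossings of two sheets, none confined to the faces of the parameter cube. The error is $O(\sqrt{\log m}/m)$ if one sheet at each crossing is a threshold on a single parameter.

We then consider two crossing single-parameter thresholds, in the worst case over their position. Here Halton and Sobol' points leave an uncertainty of order at least $(\log m)/m$, and every scheme chosen in advance leaves one of order at least $(\log m)^{\gamma}/m$, where $\gamma>0$. The optimal rate for this family thus lies between two fractional powers of the logarithm, divided by $m$.

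KEY WORDS: *classification, deterministic sampling, discrepancy, lower bounds, balanced codes, hyperbolic cross*

## 1. INTRODUCTION

Behavior discrimination asks for which parameter values a system has a given property. Each test requires a simulation, so the cost of a method is the number of values it tests. Dinh, Rundell and Buzzard [1] describe the answer by the sign of a polynomial with $N$ coefficients, and they average the candidate polynomials with weights that penalize misclassified samples. Their Theorem 2.1 bounds the number of low-discrepancy samples needed for accuracy $\epsilon$ by a discrepancy term plus $N\epsilon^{-1}\log(1/\epsilon)$.

Even without the discrepancy term, this gives an error of order $(\log m)/m$ after $m$ evaluations. The theory of $\epsilon$-nets [2, 3] gives the same order. Neither result says whether the logarithm comes from the analysis, from the choice of points, or from the problem.

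The question turns on the places where the boundary crosses itself, as it does when two switching conditions interact. Near such a place the polynomial has the form $uv$. Adding a small constant $\delta$ changes its sign on a set of volume about $\delta\log(1/\delta)$. To save part of the logarithm, a scheme must place a point where $|uv|$ is much smaller than $1/m$, without knowing where the crossing is.

In this paper we show that the classical low-discrepancy sets cannot do this, but that a small subset of them can. We take two Hammersley-type sets, written in Gray code, and keep only the points with nearly balanced digits. This retains a fraction of order $1/\sqrt{\log m}$, and the remaining points resolve every axis-parallel crossing to the same order as before. Continued fractions and a projective transformation extend the construction to crossings in all directions, with a smaller gain. Finally, a covering inequality shows that no choice of points removes the whole logarithm.

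Section 2 gives the setting and the main results, and compares them with earlier work. Section 3 constructs the scheme and proves its convergence rates. Section 4 proves the lower bounds. Section 5 gives a consequence in the geometry of numbers, and Section 6 discusses what remains open.

## 2. METHODOLOGY

### 2.1 Description of the Setting

Let $\Omega=[0,1]^n$ with $n\ge2$. The model $\mathcal P_d$ consists of the polynomials of degree at most $d\ge 1$. It has dimension $N$ and carries the Euclidean norm of the coefficient vector. The response is $G=\operatorname{sign}\Gamma$ for an unknown nonzero $\Gamma\in\mathcal P_d$, where $\operatorname{sign}t=1$ for $t>0$ and $\operatorname{sign}t=-1$ otherwise.

A *design* $P$ is a finite list of points of $\Omega$, fixed before any response is seen. Repeated points are allowed and are counted.

#### 2.1.1 Estimator and remaining uncertainty

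For $f\in\mathcal P_d$, let $e(f)$ be the volume of $\{\operatorname{sign}f\ne G\}$, and let $M_P(f)$ be the number of design points in this set. On a compact coefficient set $\mathcal C\subset\mathcal P_d$, the probability density and the prediction of [1] are

$$\pi_P(f)\propto e^{-2M_P(f)},\qquad \bar\phi_P(\omega)=E_{\pi_P}[\operatorname{sign}f(\omega)]. \tag{1}$$

Since $G=\pm1$, we have $\int_\Omega|\bar\phi_P-G|=2E_{\pi_P}[e(f)]$.

We measure the uncertainty left by the data, independently of any estimator, by

$$\operatorname{rad}(P,\Gamma)=\sup\{e(f): f\in\mathcal P_d,\ M_P(f)=0\}.$$

Every polynomial that fits the data has error at most this quantity. Conversely, if $f$ fits the data, no estimator can have $L^1$ error below $e(f)$ for both of the responses $\operatorname{sign}\Gamma$ and $\operatorname{sign}f$.

#### 2.1.2 Boundaries with crossings

We call $\Gamma$ *admissible* if it satisfies two conditions.

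- **(A1)** Every $f\in\mathcal P_d$ that vanishes at all zeros of $\Gamma$ in the interior of $\Omega$ is a scalar multiple of $\Gamma$.
- **(A2)** Each zero of $\Gamma$ in $\Omega$ is the origin of real-analytic local coordinates $(u,v,\dots)$ in which $\Gamma=u$ or $\Gamma=uv$. Zeros of the second kind are called *crossings*. Every crossing on $\partial\Omega$ is a limit of interior crossings.

Condition (A1) says that the boundary identifies the polynomial. We call $\Gamma$ *aligned* if, at every interior crossing, one of the two sheets is locally a hyperplane $\omega_i=\text{const}$. The basic example, admissible and aligned for $d=2$, is

$$\Gamma_z(\omega)=(\omega_1-a)(\omega_2-b),\qquad z=(a,b)\in K=[\tfrac14,\tfrac34]^2 .$$

### 2.2 Main Results

The first result improves the rate of [1] without changing the estimator.

**Theorem 2.1.** *There are explicit designs $P_m$ with at most $m$ points, depending only on $m$ and $n$, with the following property. Let $\Gamma$ be admissible, and put*

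$$\varepsilon_m=\begin{cases}1/m&\text{if }\Gamma\text{ has no crossings},\\ \sqrt{\log m}\,/m&\text{if }\Gamma\text{ has crossings and is aligned},\\ \log m\,/(m\sqrt{\log\log m})&\text{otherwise.}\end{cases}$$

*Then $\operatorname{rad}(P_m,\Gamma)=O(\varepsilon_m)$. If the interior of $\mathcal C$ contains a positive multiple of $\Gamma$, then also*

$$\int_\Omega|\bar\phi_{P_m}-G|\,d\omega=O(\varepsilon_m).$$

*The constants depend on $\Gamma$, and in the second bound also on $\mathcal C$. For $d=2$, the first bound is uniform over the family $\Gamma_z$, $z\in K$.*

Evenly spread points cannot match this on the family $\Gamma_z$. In the next two theorems $d\ge2$, $m\ge2$, and $c>0$ is an absolute constant.

**Theorem 2.2.** *Let $P$ have $m$ points, and let $A\ge1$ and $\Delta\ge2$. Suppose that for each axis-parallel rectangle $B\subset[0,1]^2$, at most $A\max(m\operatorname{Vol}B,\Delta)$ points of $P$ have their first two coordinates in $B$. Then*

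$$\sup_{z\in K}\operatorname{rad}(P,\Gamma_z)\ge\frac{c\log m}{A\,m\log(A\Delta)}.$$

For the first $m$ points of the Halton, Sobol' or Faure sequence, $A$ and $\Delta$ can be taken independent of $m$. Indeed, a rectangle of area $1/m$ is covered by four elementary rectangles of area $O(1/m)$, and each of these holds $O(1)$ points [4]. So these sequences need the full logarithm.

For any design with discrepancy $D$ over axis-parallel boxes, we may take $A=2$ and $\Delta=2+mD$. Hence $D\le(\log m)^{O(1)}/m$ forces an uncertainty of order at least $\log m/(m\log\log m)$. Every such design is suboptimal for this family by an unbounded factor.

The last theorem limits all further improvement.

**Theorem 2.3.** *Let $\gamma=1/2500$. Every design $P$ with at most $m$ points satisfies*

$$\sup_{z\in K}\operatorname{rad}(P,\Gamma_z)\ge\frac{c(\log m)^{\gamma}}{m}.$$

### 2.3 Comparison to Other Approaches

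The $\epsilon$-net theorem [2, 3] gives designs with uncertainty $O((\log m)/m)$ for all polynomials of the model at once. We know of no earlier deterministic design that improves this order for crossings in unknown position. Random samples allow error $O(1/m)$ for each fixed response, with any fixed confidence [5]. This is consistent with Theorem 2.3, where $z$ is chosen after the design.

The logarithm in the $\epsilon$-net theorem is necessary for several geometric families, as shown by Pach and Tardos [6] and, for lines, by Hoshen and Samotij [7]. Those results use specially constructed discrete measures. The lower bounds for Lebesgue measure in [8, 9] use stair-convex sets and quasi-rectangles, which have unboundedly many degrees of freedom. Theorem 2.3 uses Lebesgue measure and the translates of a single set $\{|uv|\le\delta\}$.

Several ingredients are borrowed. The intermediate value argument in Lemma 3.1 adapts Knuth's method of balancing a binary word [10]. The proof of Theorem 2.2 is a nested interval argument in the manner of Davenport and Cassels [11, 12] and of Peres and Schlag [13]. Dyadic rectangles of equal area also underlie [6, 8].

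## 3. CONVERGENCE RESULTS

We write $a\asymp b$ when $a/b$ lies between two positive constants. The constants $c$ and $C$ may change from line to line.

### 3.1 Planar Sampling Schemes

Say that planar sets $S_m$ *probe* a family of directions *at level* $\delta_m$ if the following holds. Take any $z\in[0,1]^2$ and any orthonormal coordinates $(\xi,\zeta)$ with origin $z$ and first axis in one of these directions. Then for each choice of sign, $S_m$ contains a point with

$$\pm\xi\zeta\asymp\delta_m,\qquad \zeta=o(\xi),\qquad \xi^2=o(\zeta), \tag{2}$$

uniformly as $m\to\infty$.

#### 3.1.1 Points with balanced digits

**Lemma 3.1.** *Let $q=2^k$ with $k\ge1$. There is a set $Y\subset\mathbb Z^2$, invariant under $q\mathbb Z^2$ and with at most $20q/\sqrt k$ points in $[0,q)^2$, that has the following property. For every $z\in\mathbb R^2$ and any prescribed signs of $X$ and $X'$, there are $\ell\in[1,q]$ and a point $z+(X,X')\in Y$ with*

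$$\ell<|X|<3\ell,\qquad q/\ell<|X'|<3q/\ell .$$

*In particular, $q<|XX'|<9q$, and both $|X|$ and $|X'|$ lie in $(1,3q)$.*

*Proof.* For real $x$, let $b_1,\dots,b_k$ be the binary digits of $\lfloor x\rfloor \bmod q$, most significant first, and let $b_0=0$. The Gray word $g(x)$ has letters $g_j(x)=(-1)^{b_{j-1}+b_j}$. This gives a bijection from $\mathbb Z/q\mathbb Z$ to $\{\pm1\}^k$.

The first $j$ letters specify, modulo $q$, the dyadic interval of length $q2^{-j}$ containing $x$. Moving to an adjacent interval flips a final segment of $b_1,\dots,b_j$, so it changes at most one of these letters. Put $\sigma_j=g_1+\dots+g_j$ and

$$Y=\{(x,y)\in\mathbb Z^2:\ |\sigma_k(x)|\le9,\ \ g(y)=\pm(g_k(x),\dots,g_1(x))\}.$$

One period contains at most $2\cdot10\binom{k}{\lfloor k/2\rfloor}\le20q/\sqrt k$ points.

Given $z=(a,b)$, choose $\epsilon=\pm1$ with $\epsilon\,\sigma_k(a)\sigma_k(b)\le0$. Consider the sequence $\sigma_j(a)+\epsilon\sigma_{k-j}(b)$ for $0\le j\le k$. Its steps have size at most 2, and its two end values have a nonpositive product. Hence some term, of index $j$, has absolute value at most 1.

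Let $\ell=q2^{-j}$, $a'=a\pm2\ell$ and $b'=b\pm2q/\ell$, with the prescribed signs. The word

$$w=(g_1(a'),\dots,g_j(a'),\ \epsilon g_{k-j}(b'),\dots,\epsilon g_1(b'))$$

differs in at most four letters from the corresponding word for $(a,b)$. Its sum therefore has absolute value at most 9.

The dyadic interval of length $\ell$ containing $a'$ contains an integer $x$ with $g(x)=w$. The dyadic interval of length $q/\ell$ containing $b'$ contains an integer $y$ whose word is $\epsilon$ times the reverse of $w$. The point $(x,y)$ belongs to $Y$ and satisfies the inequalities. □

**Lemma 3.2.** *For large $m$ there are sets $S_m$ of at most $m$ points that probe the two coordinate directions at level $1/(m\sqrt{\log m})$.*

*Proof.* Take the points $(q^{-5}x,q^{-7}y)$, $(x,y)\in Y$, that lie in $[-1,2)^2$, together with their mirror images in the diagonal. There are at most $360q^{11}/\sqrt k$ of them. Choose the largest $k$ for which this bound is at most $m$.

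For the horizontal direction, Lemma 3.1 gives $\xi=q^{-5}X$ and $\zeta=q^{-7}X'$. Then

$$|\xi\zeta|\asymp q^{-11}\asymp \frac1{m\sqrt{\log m}},\qquad |\zeta/\xi|<3/q,\qquad \xi^2/|\zeta|<9/q .$$

The mirror images serve the vertical direction. □

#### 3.1.2 Arbitrary directions

The set $Y$ is preserved by every matrix in $SL_2(\mathbb Z)$ that is congruent to the identity modulo $q$. It therefore works for most slopes.

**Lemma 3.3.** *Let $q=2^k$ be large and let $R=q^{150q^{22}}$. There is a set $E\subset[0,1]$, a union of at most $R$ intervals of total length at most $13/q$, with the following property. For each $\theta\in[0,1]\setminus E$, each $z\in\mathbb R^2$ and each sign, $Y$ contains a point $z+(U,\theta U+V)$ with*

$$\pm UV\asymp q,\qquad q|V|\le|U|\le R .$$

*Proof.* Let $\theta=[0;a_1,a_2,\dots]$ have convergents $p_i/r_i$, so that

$$T_i:=\prod_{l=1}^i\begin{pmatrix}0&1\\1&a_l\end{pmatrix}=\begin{pmatrix}p_{i-1}&p_i\\r_{i-1}&r_i\end{pmatrix}.$$

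Call an even index $i$ *good* if $T_i\equiv I\pmod q$ and $a_i,a_{i+1}\ge q^2$.

*Step 1: most slopes have a good index.* Two consecutive factors with digits $a,b$ multiply to

$$\begin{pmatrix}1&0\\a&1\end{pmatrix}\begin{pmatrix}1&b\\0&1\end{pmatrix}.$$

Every element of $SL_2(\mathbb Z/q\mathbb Z)$ is a product of two such pairs. Indeed, three alternating row operations make its lower left entry odd, then its upper left entry 1, and then its lower left entry 0.

So whatever $a_1,\dots,a_{6l}$ are, some choice of the next five digits in $[q^2,q^2+q)$ makes $6l+4$ good. For uniform $\theta$, the conditional probability that a digit equals $a$, given the earlier digits, lies between $1/(3a^2)$ and $2/a^2$ [14]. This choice therefore has conditional probability at least $(12q^4)^{-5}\ge q^{-21}$.

Let $J=q^{22}$. The probability that no index below $6J$ is good is at most $e^{-q}$. The probability that one of the first $6J$ digits exceeds $q^{23}$ is at most $12/q$. The strings of $6J$ digits that avoid both events define at most $q^{138J}$ open intervals. Let $E$ be the complement of their union.

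*Step 2: a good index gives the point.* Let $\theta\notin E$, and let $i<6J$ be good. Then

$$q^2\le r_i\le q^{144J},\qquad r_{i-1}\le r_i/q^2,\qquad |p_i-\theta r_i|\le 1/(q^2r_i).$$

The matrix $W=\begin{pmatrix}r_i&r_{i-1}\\p_i&p_{i-1}\end{pmatrix}$ has determinant 1 and is congruent to $I$, so $WY\subset Y$. Apply Lemma 3.1 at $W^{-1}z$ and map the resulting point by $W$. Its coordinates are

$$U=r_iX+r_{i-1}X'=r_iX\,(1+O(1/q)),$$

$$V=\frac{X'+(p_i-\theta r_i)U}{r_i}=\frac{X'}{r_i}\,(1+O(1/q)).$$

These satisfy all the stated bounds. □

To handle the exceptional slopes, we use a projective map that turns slopes into intercepts on a fixed line. The exceptional intercepts can then be sampled directly at little cost.

**Lemma 3.4.** *For large $m$ there are sets $S'_m$ of at most $m$ points that probe all directions at level $1/(m\sqrt{\log\log m})$.*

*Proof.* Let $\tau=R^{-2}$, $\eta=\tau^2q$ and $\Phi(x,y)=(1/x,y/x)$. Define

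$$T=\Phi\big(\tau Y\cap([\tfrac12,2]\times[0,1])\big)\ \cup\ \{(0,j\eta): j\in\mathbb Z,\ \operatorname{dist}(j\eta,E)\le2\eta\}.$$

The first part has $O(1/(\eta\sqrt k))$ points. So does the second, whose size is at most $13/(q\eta)+5R$.

Let $B$ be the disc of radius $1/10$ about $(1,\frac12)$. Consider a line $y=\theta+sx$ with $|s|\le\frac14$ through a point $z=(a,b)\in B$. Then $\frac18\le\theta\le\frac78$. For a point $(x,y)$, write $\xi=x-a$ and $\zeta=y-\theta-sx$.

If $\theta\in E$, the second part of $T$ contains points with $\xi=-a$ and $\eta\le\pm\zeta\le2\eta$.

If $\theta\notin E$, observe that $\Phi(z)$ lies on the line $y'=s+\theta x'$. Lemma 3.3, applied at $\Phi(z)/\tau$, gives $(x',y')\in\tau Y$ with

$$x'-1/a=\tau U,\qquad y'-s-\theta x'=\tau V.$$

This point is within $O(1/R)$ of $\Phi(z)$, so its image under $\Phi$ lies in $T$. That image has $\xi=-a\tau U/x'$ and $\zeta=\tau V/x'$.

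In both cases we obtain, for either sign, a point of $T$ with

$$\pm\xi\zeta\asymp\eta,\qquad |\zeta/\xi|=O(1/q),\qquad |\xi|=O(1).$$

These relations imply $\xi^2/|\zeta|=O(1/\eta)$. Passing to orthonormal coordinates along the line changes $\xi$ and $\zeta$ only by factors $\asymp1$.

Now cover $[0,1]^2$ by $O(\rho^{-2})$ discs of radius $\rho/10$. On each disc place eight copies of $\rho T$, with $\rho B$ matched to the disc, rotated by the multiples of $\pi/8$. Since $\tan(\pi/16)<\frac14$, every line through every point of the square is served by some copy. The total number of points is at most $C/(\rho^2\eta\sqrt k)$.

Let $q$ be the largest power of 2 with $q^{23}\le\log m$, and choose $\rho$ so that this total bound equals $m$. Then $R=m^{o(1)}$ and $\rho=m^{-1/2+o(1)}$. The level is $\rho^2\eta\asymp1/(m\sqrt k)$, where $k\asymp\log\log m$. After scaling, $\xi^2/|\zeta|=O(\rho/\eta)\to0$, so (2) holds. □

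### 3.2 The Scheme in $\Omega$

List as $F_1,F_2,\dots$ all axis-parallel lines and two-dimensional planes whose fixed coordinates are rationals in $(0,1)$. Let $l_i=\lfloor m2^{-i-1}\rfloor$.

- On a line $F_i$, take $l_i$ equally spaced points of $F_i\cap\Omega$.
- On a plane $F_i$, take the points of $S_{l_i}\cup S'_{l_i}$ that lie in the unit square. Take none if $l_i$ is too small for these sets to be defined.

The result is a design $Q_m$ with at most $m$ points. Put $m_i=\lfloor m4^{-i}\rfloor$, and let $P_m$ consist of $2^i$ copies of $Q_{m_i}$ for each $i\ge1$. It also has at most $m$ points. The repetitions are needed only for the estimator (1).

#### 3.2.1 Preliminary lemma

Fix an admissible $\Gamma$, scaled so that $\|\Gamma\|=1$, and put $\delta_m=\varepsilon_m/\log m$.

By (A2) and the implicit function theorem, the regular interior zeros at which some line $F_i$ meets the boundary transversally are dense among the interior zeros. By (A1) and finite dimensionality, there is a finite set $Z_0$ of them on which only multiples of $\Gamma$ vanish. Hence

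$$\max_{Z_0}|h|\ge c\quad\text{for every unit vector } h\perp\Gamma. \tag{3}$$

Likewise, consider the interior crossings that lie on a plane $F_i$ on which $du$ and $dv$ are independent. They are dense among the interior crossings. Choose a finite set $Z_1$ of them such that every $h\in\mathcal P_d$ vanishing on $Z_1$ vanishes at all interior crossings. Put

$$H(h)=\max_{Z_1}|h|,\qquad t_m(h)=\min\Big(\frac1m,\frac{\delta_m}{H(h)}\Big).$$

We take $t_m(h)=1/m$ when $H(h)=0$ or there are no crossings.

**Lemma 3.5.** *There is $m_0$ such that the following hold uniformly for $m\ge m_0$ and unit vectors $h\perp\Gamma$.*

1. *Some $p\in Q_m$ satisfies $-\Gamma(p)/h(p)\asymp t_m(h)$.*
2. *For all $t>0$, we have $e(\Gamma+th)\le C(1+t/t_m(h))\,\varepsilon_m$.*

*Proof.* (1) Suppose first that $t_m(h)=1/m$. By (3), some $z\in Z_0$ has $|h(z)|\ge c$. On its line, take a design point $p$ between one and two spacings from $z$, on the side where $\Gamma$ and $h(z)$ have opposite signs. Then $|\Gamma(p)|\asymp1/m$ and $h(p)=h(z)+O(1/m)$, as required.

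Otherwise $H(h)>m\delta_m\ge(\log m)^{-1/2}$. Take $z\in Z_1$ with $|h(z)|=H(h)$. In its plane, choose orthonormal coordinates with first axis tangent to one branch of the boundary. If $\Gamma$ is aligned, this axis can be a coordinate direction. On the plane,

$$\Gamma=\alpha\xi\zeta+\alpha'\zeta^2+O(|\xi|^3+|\zeta|^3),\qquad\alpha\ne0.$$

Lemma 3.2 or Lemma 3.4 supplies a design point $p$ satisfying (2). At this point $\Gamma(p)=(\alpha+o(1))\xi\zeta$, and we may give it the sign opposite to $h(z)$. Also, (2) gives $|p-z|=O(\delta_m^{1/3})=o(H(h))$, so $h(p)=(1+o(1))h(z)$. Thus $-\Gamma(p)/h(p)\asymp\delta_m/H(h)$.

(2) Put $\Lambda=1+t/t_m(h)$. Then $t\le\Lambda/m$ and $tH(h)\le\Lambda\delta_m$. The two signs can differ only where $|\Gamma|\le t|h|$.

Cover the zeros of $\Gamma$ in $\Omega$ by finitely many relatively compact coordinate boxes from (A2). Outside them $|\Gamma|\ge c$. A disagreement there forces $\Lambda/m\ge c$, in which case the claim is trivial. In a box with $\Gamma=u$, the disagreement has volume $O(\Lambda/m)$.

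In a box with $\Gamma=uv$, the set $\{u=v=0\}$ is a connected analytic manifold. By (A2), a nonempty relatively open part of it lies in the interior of $\Omega$. So a polynomial of the model that vanishes on $Z_1$ vanishes on all of it. By finite dimensionality, $|h|\le CH(h)$ there. A disagreement in the box therefore implies

$$|uv|\le C\Lambda\delta_m+C\Lambda(|u|+|v|)/m .$$

Then either $|uv|\le2C\Lambda\delta_m$ or $\min(|u|,|v|)\le4C\Lambda/m$. These sets have total volume $O(\Lambda\delta_m\log m+\Lambda/m)=O(\Lambda\varepsilon_m)$. □

#### 3.2.2 Proof of Theorem 2.1

Every nonzero polynomial is a positive multiple of

$$f=\Gamma\cos\varphi+h\sin\varphi,\qquad 0\le\varphi\le\pi,\quad h\perp\Gamma,\quad \|h\|=1 .$$

Lemma 3.5(2) gives

$$e(f)\le C(1+\varphi/t_m(h))\,\varepsilon_m. \tag{4}$$

For $\varphi\ge\pi/4$ this is trivial, since $\varepsilon_m\ge t_m(h)$.

*Step 1: polynomials that fit the data.* The point of Lemma 3.5(1) is classified correctly when $\varphi\le c\,t_m(h)$ and incorrectly when $\varphi\ge C\,t_m(h)$. The zero polynomial does not fit, because both labels occur on the lines through $Z_0$. So (4) gives $\operatorname{rad}(Q_m,\Gamma)=O(\varepsilon_m)$. The same bound holds for $P_m$, which contains $Q_{m_1}$.

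For the family $\Gamma_z$, the lines and planes used for one $z$ serve all nearby $z$. The points of $Z_0$ move continuously, so (3) persists, while $Z_1$ and the crossing locus are translated together. The constants are thus locally uniform in $z$, and hence uniform on the compact set $K$.

*Step 2: mistakes along a great circle.* Fix $h$, and write $t=t_m(h)$ and $M(\varphi)=M_{P_m}(f)$. On $(0,\pi)$ the sign of $f(p)$ is that of $\Gamma(p)\cot\varphi+h(p)$. So a misclassified point stays misclassified as $\varphi$ increases.

Let $i^*$ be the last index with $m_i\ge m_0$; then $2^{i^*}\asymp\sqrt m$. The definition of $t_m$ gives

$$4^it\le t_{m_i}(h)\le C8^it\qquad(i\le i^*).$$

Apply Lemma 3.5(1) to $Q_{m_i}$, which occurs $2^i$ times in $P_m$. For a suitable constant $i_0$ and $\varphi_i=C8^it$, we get

$$M(\varphi)\ge M(t)+2^i\qquad\text{when }\varphi_i\le\varphi<\pi\text{ and } i_0\le i\le i^*. \tag{5}$$

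*Step 3: averaging.* Project Lebesgue measure on $\mathcal C$ radially onto the unit sphere. Its density $w$ is bounded above, and is bounded below near $\Gamma$. Under $\pi_{P_m}$, the conditional density of $\varphi$ given $h$ is proportional to

$$w(f)\,\sin^{N-2}\!\varphi\; e^{-2M(\varphi)} .$$

The integral of this expression over $(0,t)$ is at least $c\,t^{N-1}e^{-2M(t)}$. By (5),

$$E[\varphi/t\mid h]\le C8^{i_0}+C\sum_{i\ge i_0}8^{(i+1)N}e^{-2^{i+1}}+Ct^{-N}e^{-2^{i^*+1}} .$$

This is bounded uniformly in $h$ and $m$, because $t\ge m^{-2}$ for large $m$. By (4), $E_{\pi_{P_m}}[e(f)]=O(\varepsilon_m)$. □

## 4. LOWER BOUNDS

Only the first two coordinates matter in this section, so we regard $P$ as a list in $[0,1]^2$. Call $z=(a,b)\in K$ *$k$-free* if there are no $p\in P$ and $j\in\{0,\dots,k\}$ with

$$|p_1-a|\le2^{-j}\quad\text{and}\quad|p_2-b|\le2^{j-k}. \tag{6}$$

**Lemma 4.1.** *If $k\ge4$ and $z$ is $k$-free, then $\operatorname{rad}(P,\Gamma_z)\ge c\,k2^{-k}$.*

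*Proof.* Let $\delta=2^{-k-1}$. If $|\Gamma_z(p)|\le\delta$, then (6) holds for the largest $j\le k$ with $|p_1-a|\le2^{-j}$. Hence $|\Gamma_z|>\delta$ on $P$, and $\Gamma_z+\delta$ fits the data. Its error is at least $\int_{4\delta}^{1/4}\delta\,du/u=\delta(k-3)\log2$. □

### 4.1 Low-Discrepancy Sampling

*Proof of Theorem 2.2.* Choose an integer $l\asymp\log(A\Delta)$ with $2^l\ge800Al\Delta$. Then choose $k$ so that $\beta=m2^{-k}$ satisfies

$$\frac1{800Al}<\beta\le\frac1{400Al}.$$

In particular $\beta2^l\ge\Delta$.

Dyadic intervals of level $j$ have length $2^{-j}$. Given $b$, a point $p$ with $|p_2-b|\le2^{j-k}$, where $0\le j\le k$, *forbids* the level-$j$ interval containing $p_1$ and its two neighbors. If $(a,b)\in K$ and $a$ lies in no forbidden interval, then $(a,b)$ is $k$-free.

For $b$ uniform in $[\frac14,\frac34]$, the forbidden intervals of one level have expected total length at most $12\beta$. Fix $b$ for which the levels up to $l+2$ forbid a total length of at most $12\beta(l+3)<\frac18$.

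Call an interval of level $i$ *safe* if the forbidden intervals of levels up to $i+l$ cover at most half of it. Thus $[\frac14,\frac12)$ is safe. We claim that each safe interval $I$ of level $i$ contains a safe interval of level $i+l$.

For $j>i+l$, the points that forbid a level-$j$ subinterval of $I$ lie in a rectangle of area at most $6\cdot2^{j-i-k}$. There are at most $6A\beta2^{j-i}$ such points, and they forbid a fraction at most $18A\beta$ of $I$. The levels $i+l<j\le i+2l$ together therefore forbid less than a quarter of $I$.

Consequently, fewer than half of the level-$(i+l)$ subintervals of $I$ are more than half covered by these levels. Since $I$ is safe, at least half of the subintervals meet no forbidden interval of level up to $i+l$. This proves the claim.

Continuing until $i+l\ge k$, we find a $k$-free point. Lemma 4.1 gives the bound $c\,k\beta/m$, and $k\ge\log_2m$. □

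### 4.2 Arbitrary Sampling

If no point is $k$-free, the rectangles (6) cover $K$. Comparing areas gives only $2^k=O(mk)$. We improve this by showing that the same points cannot cover efficiently at all scales.

#### 4.2.1 A covering inequality

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_L$ and $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_L$ be products of finite ordered sets. A *brick of type $i$* is a subset of $\mathcal X\times\mathcal W$ obtained by fixing $x_1,\dots,x_{i-1}$ and $w_{i+1},\dots,w_L$, and confining each of $x_i$ and $w_i$ to an interval. We write $|\mu|$ for the total mass of a measure.

**Lemma 4.2.** *Let $L=4^r$ and $\kappa=1746/437<4$. Let $\lambda=\lambda'\times\lambda''$, where $\lambda'$ and $\lambda''$ are arbitrary finite measures on $\mathcal X$ and $\mathcal W$. Suppose that a finite list of bricks covers the support of $\lambda$. Suppose also that each brick $B$ carries a measure $\mu_B$, supported in $B$, and that for some measure $\mu$,*

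$$|\mu_B|\ge\lambda(B)\ \text{ for every }B,\qquad \sum_{B\text{ of type }i}\mu_B\le\mu\ \text{ for every }i .$$

*Then $|\lambda|\le\kappa^r|\mu|$.*

*Proof.* For $r=0$ this is the union bound. Let $r\ge1$, normalize $|\lambda|=1$, and put $\nu=\kappa^{r-1}\mu$. We must show that $|\nu|\ge1/\kappa$.

Divide the types into four equal consecutive groups, and write $x=(\mathbf x_1,\dots,\mathbf x_4)$ and $w=(\mathbf w_1,\dots,\mathbf w_4)$ accordingly. A brick of group $a$ lies in a single level set of $(\mathbf x_{<a},\mathbf w_{>a})$. Within such a level set, projection onto $(\mathbf x_a,\mathbf w_a)$ lets us apply the induction hypothesis to the bricks of group $a$ and to any product measure whose support they cover.

*Step 1: dividing the cover.* Let $V_a$ be the union of the level sets of $(\mathbf x_{\le a},\mathbf w_{>a})$ whose support points are all covered by groups $1,\dots,a$. Put $V_0=\emptyset$, and note that $V_4$ is the whole space. We claim that group $a$ covers every support point $(x,w)$ of $V_a\setminus V_{a-1}$.

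For $a=1$ this is the definition. For $a>1$, some support point $(x',w')$ with the same $(\mathbf x_{<a},\mathbf w_{\ge a})$ is missed by the earlier groups. The point $(x,w')$ is then also in the support and is also missed by them. It lies in $V_a$, so it lies in a brick of group $a$. That brick contains $(x,w)$, which proves the claim.

Write $V=V_2$. Let $Q$ be a level set of $(\mathbf x_1,\mathbf w_3,\mathbf w_4)$. Within $Q$, membership in $V$ depends only on $\mathbf x_2$, and membership in $V_1$ only on $\mathbf w_2$. So $Q\cap(V\setminus V_1)$ is a product set, and group 2 covers its support points. By induction,

$$\lambda(Q\cap(V\setminus V_1))\le\psi(Q):=\min(\lambda(Q),\nu(Q)). \tag{7}$$

*Step 2: discounting the first group.* Let $\tau=1/73$. For fixed $(\mathbf w_3,\mathbf w_4)$, let $V^*\subset\mathcal X$ be the section of $V$. Order the values of $\mathbf x_1$ lexicographically, and regard an interval $I$ of these values as a subset of $\mathcal X$. Call $I$ *heavy* if

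$$\lambda'(I\cap V^*)>(1-\tau)\lambda'(I).$$

Let $S$ be the set of points whose $\mathbf x_1$ lies in an interval that is heavy for their $(\mathbf w_3,\mathbf w_4)$. It is a union of sets $Q$. A minimal family of heavy intervals with the same union covers no point more than twice. Hence

$$\lambda(S\setminus V)\le\frac{2\tau}{1-\tau}\lambda(V)=\frac{\lambda(V)}{36}. \tag{8}$$

A brick $B$ of group 1 either lies in $S$ or satisfies $\lambda(B\cap V)\le(1-\tau)\lambda(B)$. Multiply $\mu$ and the measures of these bricks by the function $1-\tau+\tau1_S$. Each of these bricks then still carries mass at least $\lambda(B\cap V)$.

Within each level set of $(\mathbf w_2,\mathbf w_3,\mathbf w_4)$, the set $V\cap V_1$ is a product set, and group 1 covers its support points. Induction and summation give

$$\lambda(V\cap V_1)\le(1-\tau)|\nu|+\tau\nu(S). \tag{9}$$

Add (9) to the sum of (7) over all $Q$. For $Q\subset S$ use $\tau\nu(Q)+\psi(Q)\le\nu(Q)+\tau\psi(Q)$, and for the other $Q$ use $\psi(Q)\le\nu(Q)$. With $F$ ranging over the level sets of $(\mathbf x_1,\mathbf w_4)$, we obtain

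$$\lambda(V)\le(2-\tau)|\nu|+\tau\sum_F\min(\lambda(S\cap F),\nu(F)). \tag{10}$$

*Step 3: comparing the two halves.* By Step 1, group 4 covers the support points of $V_3^c$, and group 3 covers those of $V^c\cap V_3$. We may therefore repeat the argument with $x$ and $w$ exchanged and the types reversed. This gives a set $S'$, determined by $(\mathbf x_1,\mathbf x_2,\mathbf w_4)$, such that (8) and (10) hold for $(S',V^c)$.

The two versions of (8) give $\lambda(S\cap S')\le1/36$. Within $F$, the set $S$ depends only on $\mathbf w_3$ and the set $S'$ only on $\mathbf x_2$. Thus

$$\lambda(S\cap F)\,\lambda(S'\cap F)=\lambda(F)\,\lambda(S\cap S'\cap F).$$

For nonnegative numbers, $\min(s,y)+\min(s',y)\le y+\sqrt{ss'}$. Adding the two versions of (10) and applying the Cauchy–Schwarz inequality, we get

$$1\le(4-\tau)|\nu|+\tau\sum_F\sqrt{\lambda(F)\lambda(S\cap S'\cap F)}\le(4-\tau)|\nu|+\frac{\tau}{6}.$$

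Hence $|\nu|\ge437/1746$. □

#### 4.2.2 Proof of Theorem 2.3

Let $k\ge16$, and suppose that no point of $K$ is $k$-free. Choose $L=4^r$ with $\sqrt k/4<L\le\sqrt k$. Choose integers $0=k_0<\dots<k_L=k$ with gaps at most $5\sqrt k$.

Translate $P$ and $K$ modulo 1 by the same uniform random vector. For a point of the square, let $x_i$ consist of the binary digits $k_{i-1}+1,\dots,k_i$ of its first coordinate. Let $w_i$ consist of the digits $k-k_i+1,\dots,k-k_{i-1}$ of its second coordinate. Lebesgue measure on the translate of $K$ induces a product measure $\lambda$ of mass $\frac14$ on these digits.

For $k_{i-1}\le j\le k_i$, a dyadic rectangle with sides $2^{-j}$ and $2^{j-k}$ is a brick of type $i$. Let $B(p,j)$ be the union of the rectangle of this shape containing $p$ and its eight neighbors, modulo 1. Since no point is $k$-free, these sets cover the support of $\lambda$.

The set $B(p,j)$ is itself a brick of type $i$ unless passing to a neighbor crosses a vertical dyadic line of level $k_{i-1}$ or a horizontal one of level $k-k_i$. Call such a triple $(p,i,j)$ *exceptional*. Its probability is at most

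$$2\cdot2^{k_{i-1}-j}+2\cdot2^{j-k_i},$$

and the sum of this over $k_{i-1}\le j\le k_i$ is at most 8. Fix a translation with at most $8Lm$ exceptional triples.

For an ordinary triple, give $B(p,j)$ a point mass $9\cdot2^{-k}$ at $p$. For an exceptional triple, use its at most nine rectangles as separate bricks, each with a point mass $2^{-k}$ inside it. Let $\mu$ consist of all the exceptional masses together with a mass $54\sqrt k\,2^{-k}$ at each design point.

Each type has at most $6\sqrt k$ values of $j$, so the hypotheses of Lemma 4.2 hold. Moreover,

$$|\mu|\le(54\sqrt k+72L)\,m2^{-k}\le126\sqrt k\,m2^{-k}.$$

Since $\kappa<4^{1-2\gamma}$, we have $\kappa^r\le k^{1/2-\gamma}$. Lemma 4.2 now yields

$$2^k\le504\,m\,k^{1-\gamma}.$$

Take the least $k\ge16$ for which this inequality fails. Then a $k$-free point exists, $k\asymp\log m$, and $2^k=O(mk^{1-\gamma})$. Lemma 4.1 gives $\operatorname{rad}(P,\Gamma_z)\ge c\,k^{\gamma}/m$. □

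## 5. ADDITIONAL PROPERTIES

Davenport's theorem on inhomogeneous minima [11, 12] gives an absolute constant $c>0$ such that every planar lattice of determinant $\Delta$ misses some translate of $\{|xy|<c\Delta\}$. A lattice that meets all translates of $\{|xy|<1\}$ therefore has density at least $c$. Our construction shows that no such bound holds for finite unions of translates of a lattice, even when rotations are allowed.

**Corollary 5.1.** *There are periodic planar sets of arbitrarily small density that meet every congruent copy of $\{|xy|<1\}$.*

*Proof.* By Lemma 3.4, the set $S'_m+\mathbb Z^2$ has density at most $m$ and meets every congruent copy of $\{|xy|<\delta\}$, where $\delta=C/(m\sqrt{\log\log m})$. Its dilation by $\delta^{-1/2}$ has density at most $m\delta$, which tends to zero. □

For translates alone, the set $Y/(3\sqrt q)$ of Lemma 3.1 suffices, and its density is at most $180/\sqrt k$. Earlier separations between lattice and non-lattice arrangements, for other shapes, include Stein's star body [15] and the constant-factor gaps for rectangles in [16].

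## 6. CONCLUSIONS AND DISCUSSION

For two crossing thresholds in the worst position, the logarithm in [1] is necessary for the classical low-discrepancy sequences. A scheme built from balanced digits replaces it by its square root, and no scheme chosen in advance reduces it below a fixed positive power. For every fixed admissible boundary, in any dimension, the rate $(\log m)/m$ can be improved by an unbounded factor.

Three limitations remain. First, the exponents $1/2500$ and $1/2$ do not match, and we do not claim that either is optimal. Second, the constants in Theorem 2.1 depend on the boundary. A bound that is uniform over all quadratics would require piercing all ellipses of a given area, which is the Danzer–Rogers problem [17]. Third, the results are asymptotic and the constants are large, especially for oblique crossings. We make no claim about performance at practical sample sizes.
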